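\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Q}{\mathcal{Q}}
\allowdisplaybreaks

\begin{document}
\title{Superlinear Distributed Nash Equilibrium Seeking of Optimal Order in Consistency-Constrained Multi-Coalition Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed Nash equilibrium (NE) seeking in consistency-constrained multi-coalition games is known to be possible at a linear rate on fixed directed networks. This paper constructs an algorithm that converges superlinearly from any initial state, under weaker assumptions and on switching directed networks. On a fixed graph it can be run with no more gradient evaluations or traffic per round than the algorithm of Zhou, Lv, Wen, L\"u and Zheng. If the Hessians are $\nu$-H\"older, its error after $k$ rounds on a fixed graph is $O(\exp(-c\rho^k))$, where $\rho^{\Delta}=1+\nu\rho^{-\lfloor N/m\rfloor}$. Here $N$ is the number of coalitions, $m$ is the number of gradients per agent per round, and $\Delta$ is the maximum cycle mean of the distance matrix of the graph. On switching graphs, $\rho^k$ is replaced by the solution of an explicit recursion. A lower bound for all deterministic algorithms shows that the resulting number of rounds is optimal up to an additive constant. This holds on every network if $m>N$ or $N=1$, and for all $m$ and $N$ on a class of networks that realizes every value of $\Delta$. Without H\"older continuity, no particular superlinear rate can be guaranteed.
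\end{abstract}

\section{Introduction}
In a multi-coalition game the players are teams. Each member of a team has a private cost, the team minimizes the sum of these costs, and the teams compete. The game is \emph{consistency-constrained} when the members of a team must settle on one decision, as when the branches of a firm set a single price. Games among individual players and distributed optimization are the two extreme cases. This paper asks how quickly the agents can find the NE when each of them talks only to its neighbors.

The main discrete-time algorithms for these games rest on gradient tracking. Meng and Li \cite{meng} proved linear convergence on undirected graphs with a representative agent in each coalition. Zimmermann et al.\ \cite{zimm} removed the representatives and allowed directed graphs. Zhou, Lv, Wen, L\"u and Zheng \cite{zhou} treated general individual costs on a fixed unbalanced graph. Their Theorem 1 gives linear convergence for a small step size. It assumes that the graph and all coalition subgraphs are strongly connected, that the costs are convex and $C^2$ with Lipschitz gradients, and that the pseudo-gradient is strongly monotone. Later work added constraints \cite{nguyen} and agents that join and leave \cite{lei}. We know of no published rate better than linear for this problem. Optimal linear rates are known for decentralized variational inequalities \cite{kovalev}, but the lower bounds there let the dimension grow with the number of rounds.

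Faster rates are known for neighboring problems. The closest result is that of Zhang, You and Ba\c{s}ar \cite{dan} for strongly convex optimization on a fixed graph. They flood gradients and Hessians through the network and then take a Newton step, which gives global quadratic convergence per flooding. Local superlinear rates are known with a master node \cite{soori} or with increasingly accurate consensus \cite{hu}. For $N$ equations on one processor, the secant method \cite{wolfe} has order equal to the root of $\rho^{N+1}=\rho^N+1$ when its points are well placed \cite{tornheim,jankowska}. Globally convergent variants appear in \cite{polak,bfgs}, and Newton iterations with delayed information in \cite{bojanczyk}. These results do not determine what a given network allows per communication round.

That is the question addressed here. The difficulty is that waiting for all agents to share the same data wastes rounds. If they do not wait, each agent works with a different mixture of old and new data, and must still place its evaluation points so that they are useful to the others. We let each agent surround its current estimate with a simplex whose size is dictated by the age of its data.

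The contributions are as follows. (i) We obtain global \emph{superlinear} convergence under assumptions weaker than those of \cite{zhou}. The graph may switch, the coalition subgraphs may be disconnected, the individual costs may be nonconvex, and no step size has to be tuned. (ii) With H\"older Hessians the convergence is doubly exponential, with an exponent computed explicitly from the network. On a fixed directed graph the relevant quantity is a maximum cycle mean $\Delta$, which can be about half the diameter. (iii) We prove lower bounds for all deterministic algorithms, even those with unlimited messages and advance knowledge of the switching. They show that (i) cannot be sharpened to any specific rate, and that (ii) is optimal in the cases listed in the abstract.

Section \ref{sec.problem} formulates the problem and Section \ref{sec.algorithm} presents the algorithm. Section \ref{sec.convergence} proves the upper and lower bounds, and Section \ref{sec.discussion} compares them. Section \ref{sec.example} works out an example and Section \ref{sec.conclusion} concludes. Auxiliary lemmas are in the appendix.

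\textbf{Notation}. $\|\cdot\|$ is the Euclidean or spectral norm, $e_1,\dots,e_N$ is the standard basis of $\R^N$, $\mathbf 1$ is a vector of ones, and $\ln^+=\max\{\ln,0\}$.

\section{Problem Formulation}\label{sec.problem}
There are $N$ coalitions. Coalition $i$ consists of the agents $\V_i=\{i1,\dots,in_i\}$, and $\V$ is the set of all $n$ agents. We write $u,v,w$ for agents and $i(u)$ for the coalition of $u$. Agent $u$ has a state $x_u\in\R$ and a cost $f_u:\R^n\to\R$. The states of coalition $i$ form the block $\mathbf x_i$ of $x\in\R^n$. For $y\in\R^N$, let $X(y)\in\R^n$ be the profile in which all members of coalition $i$ have state $y_i$, and put $g_i(y)=\sum_{u\in\V_i}f_u(X(y))$.

\begin{definition}
An NE is a profile $x^*=X(y^*)$ such that $g_i(y^*)\le g_i(y_i,y^*_{-i})$ for all $i$ and all $y_i\in\R$.
\end{definition}

Define the local derivatives $q_u$ and the pseudo-gradient $\Q:\R^N\to\R^N$ by
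\[
q_u(y)=\mathbf 1^{\rm T}\frac{\partial f_u}{\partial\mathbf x_{i(u)}}(X(y)),\qquad
\Q_i=\sum_{u\in\V_i}q_u=\frac{\partial g_i}{\partial y_i}.
\]

Time is divided into rounds $k=0,1,\dots$, and the links available in round $k$ form a directed graph $\G(k)$. In round $k$, each agent $v$ first sets its state $x_v(k)$ and selects $m$ points of $\R^n$, using only what it learned in earlier rounds. It then evaluates $\partial f_v/\partial\mathbf x_{i(v)}$ at these points and sends messages to its out-neighbors. The algorithm of \cite{zhou} has this form with $m=1$.

Call a pair $(v,k)$ an \emph{event}. Following \cite{lamport}, write $(u,t)\prec(v,k)$ if $t<k$ and there are agents $u=u_t,u_{t+1},\dots,u_k=v$ such that, for each $j$, either $u_{j+1}=u_j$ or $u_j\to u_{j+1}$ is a link of $\G(j)$. This relation is transitive. Let $\lambda_u(v,k)$ be the largest $t$ with $(u,t)\prec(v,k)$, or $-1$ if there is none. It is the last round whose evaluations by $u$ can influence $v$ in round $k$.

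\begin{assumption}\label{as.graph}
There is an integer $D\ge1$ such that $(u,t)\prec(v,t+D)$ for all $u,v$ and $t\ge0$.
\end{assumption}

Thus $1\le k-\lambda_u(v,k)\le D$. The assumption holds whenever the union of the graphs over every window of some fixed length is strongly connected. For a fixed strongly connected graph, let $d(u,v)$ be the distance from $u$ to $v$, with the convention $d(v,v)=1$. Then we take $D=\max d(u,v)$, and $\lambda_u(v,k)=k-d(u,v)$ for $k\ge D$.

\begin{assumption}\label{as.smooth}
Each $f_u$ is differentiable and each $q_u$ is continuously differentiable.
\end{assumption}

\begin{assumption}\label{as.mono}
$\Q$ is monotone and has a zero $y^*$ at which its Jacobian $J$ is nonsingular.
\end{assumption}

Monotonicity makes $g_i$ convex in $y_i$, so the NE correspond to the zeros of $\Q$. The zero is unique by Lemma \ref{lem.eb}.

\begin{remark}
Call a game \emph{standard} if every $f_u$ is convex and $C^2$ with Lipschitz gradient, and $\Q$ is strongly monotone. These are the assumptions on the costs in \cite{zhou}, and they imply Assumptions \ref{as.smooth} and \ref{as.mono}. The bilinear game $g_1=-g_2=y_1y_2$ satisfies our assumptions and is not standard. All our lower bounds use standard games.
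\end{remark}

Fix $\nu\in(0,1]$. Some results use the additional condition that, for some $M>0$,
\begin{equation}\label{eq.H}
\|\nabla q_u(y)-\nabla q_u(y^*)\|\le M\|y-y^*\|^\nu\quad\text{for all $u$, whenever }\|y-y^*\|\le1 .
\end{equation}
It holds if the Hessians of the costs are $\nu$-H\"older.

The following recursion will describe the number of correct digits that the network can deliver. For an integer $\sigma\ge0$, let $a^\sigma_v(k)=1$ for $k<0$ and
\begin{equation}\label{eq.rec}
a^\sigma_v(k)=\min_{u\in\V}\big\{a^\sigma_u(\lambda_u)+\nu\,a^\sigma_u(\lambda_u-\sigma)\big\},\qquad\lambda_u=\lambda_u(v,k),
\end{equation}
for $k\ge0$. Put $a^\sigma(k)=\min_va_v^\sigma(k)$. Throughout,
\[
s=\lfloor N/m\rfloor,\qquad T=s+D .
\]

\section{Distributed discrete-time NE seeking algorithm}\label{sec.algorithm}
The agents know $\V$, $D$, and common parameters $m$, $\nu$ and $\alpha_0>0$. Each agent $v$ keeps an estimate $y_v(k)\in\R^N$ of $y^*$, and its state is entry $i(v)$ of this estimate.

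\emph{Messages.} The \emph{record} of an event $(u,t)$ consists of the $m$ values of $q_u$ computed there and the time stamps $\lambda_w(u,t)$, $w\in\V$. Each agent forwards the records it holds that are less than $D$ rounds old. At event $(v,k)$, agent $v$ therefore holds exactly the records of the preceding events. Since $\prec$ is transitive and the algorithm is deterministic, $v$ can recompute every point used at those events, so the points need not be sent. A \emph{joint evaluation} of $\Q$ at a point known to all agents takes $D$ rounds. Joint evaluations at $N$ such points can be completed in $T$ rounds.

\emph{Secant runs.} Let $b_0,\dots,b_N$ be the vertices of a regular simplex inscribed in the unit sphere of $\R^N$. A run starts from a point $\hat y$ and a radius $h>0$ known to all agents. Number its rounds $t=0,1,\dots$, and express $\lambda_u=\lambda_u(v,t)$ in this numbering. Let $\hat a_v(t)=1$ for $t<T$, let $\hat a$ obey \eqref{eq.rec} with $\sigma=s$ for $t\ge T$, and put
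\[
h_v(t)=h\exp(-\hat a_v(t)).
\]
In round $t$, agent $v$ has a \emph{center} $c_v(t)$ and evaluates $q_v$ at the \emph{nodes}
\[
c_v(t)+h_v(t)\,b_{j\bmod(N+1)},\qquad j=mt,\dots,mt+m-1 .
\]
For $t\ge s$, its last $N+1$ nodes come from rounds $t-s,\dots,t$ and use each vertex once. Let $\ell_{v,t}$ be the affine function that interpolates $q_v$ at these nodes.

For $t<T$ the center is $\hat y$. For $t\ge T$, agent $v$ solves the linear system
\begin{equation}\label{eq.center}
\sum_{u\in\V_i}\ell_{u,\lambda_u}(c)=0,\qquad i=1,\dots,N .
\end{equation}
It \emph{accepts} the solution and sets $c_v(t)=c$ if the interpolants and $c$ exist and are unique, and
\begin{equation}\label{eq.test}
\|c-\hat y\|\le h,\qquad\|c-c_u(t')\|\le\frac{h_u(t')}{2N}\quad\text{for all $u$ and }\lambda_u-s\le t'\le\lambda_u .
\end{equation}
Otherwise it \emph{rejects} and keeps $c_v(t)=c_v(t-1)$. Let $t_f\le\infty$ be the first round in which some agent rejects. The run consists of the rounds $t<t_f+D$. By round $t_f+D$ every agent knows $t_f$ and $c_{11}(t_f-1)$, so all agents leave the run together.

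\emph{Extragradient steps.} All agents also keep a common point $z$ and a number $\alpha$. In one step they jointly evaluate $\Q$ at $z'=z-\alpha\Q(z)$. If $\|\Q(z')-\Q(z)\|\le\frac12\|\Q(z)\|$, the step is \emph{successful} and $z$ is replaced by $z-\alpha\Q(z')$. Otherwise $\alpha$ is halved. They then jointly evaluate $\Q(z)$. A step takes $2D$ rounds.

\begin{algorithm}[h]
\caption{Superlinear distributed NE seeking}
In the first $2D$ rounds, distribute $y^0=(x_{11}(0),\dots,x_{N1}(0))$ and jointly evaluate $\Q(y^0)$. Set $z=y^0$ and $\alpha=\alpha_0$. Then repeat the following \emph{stage}.
\begin{enumerate}
\item Among the points jointly evaluated so far, let $\bar y$ be the earliest one with the least $\|\Q\|$. Put $r=\|\Q(\bar y)\|$ and set all estimates to $\bar y$. If $r=0$, keep them forever.
\item In $T$ rounds, form the matrix $B$ with columns $(\Q(\bar y+re_i)-\Q(\bar y))/r$. Put $\hat y=\bar y-B^{-1}\Q(\bar y)$, or $\hat y=\bar y$ if $B$ is singular. Jointly evaluate $\Q(\hat y)$ and put $h=\|\hat y-\bar y\|$.
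\item If $0<h\le\sqrt r$, perform a secant run, during which the estimate of $v$ is $c_v(t)$. If the run ends, jointly evaluate $\Q(c_{11}(t_f-1))$.
\item Perform extragradient steps until they have used at least as many rounds as steps 2 and 3 of this stage.
\end{enumerate}
Estimates change only in step 1 and during a run.
\end{algorithm}

\begin{remark}\label{rem.traffic}
On a fixed graph the time stamps are determined by $d$, and each agent needs to forward each record only once, on arrival. A link then carries at most $mn$ numbers per round. For $m=1$ this is less than in \cite{zhou}, where each agent sends its state together with an estimate of all $n$ states. The table $d$, and with it $D$, can be learned in $D$ preliminary rounds by flooding the lists of in-neighbors. On a switching graph a message contains at most $nD$ records.
\end{remark}

\begin{remark}
Several ingredients are borrowed. Flooding is used for superlinear convergence in \cite{dan}. Sums of local models built at different points appear in \cite{rodomanov,soori}. Forcing secant points into good position, with a first-order method as a safeguard, goes back at least to \cite{polak}. Step 4 is the extragradient method \cite{korpelevich} with backtracking as in \cite{khobotov}. The new element is the choice of radii by \eqref{eq.rec}, which lets all agents advance in every round from different data.
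\end{remark}

\section{Convergence Analysis}\label{sec.convergence}
\subsection{Growth of the exponents}
\begin{lemma}\label{lem.a}
Under Assumption \ref{as.graph}, the solution $a=a^\sigma$ of \eqref{eq.rec} has the following properties for $k\ge0$.
\begin{enumerate}
\item[(a)] If $(u,t)\prec(v,k)$, then $a_u(t)\le a_v(k)$. In particular each $a_v$ is nondecreasing.
\item[(b)] $a(k+\sigma+D)\ge(1+\nu)a(k)$, and hence $a(k)\ge(1+\nu)^{\lfloor k/(\sigma+D)\rfloor}$.
\item[(c)] $a(k+D)\le4^Da(k)$.
\end{enumerate}
Properties (a) and (b) also hold for $\hat a$, with $\sigma=s$.
\end{lemma}
\begin{proof}
All values are at least $1$. For (a), use induction on $k$. We have $\lambda_w(u,t)\le\lambda_w(v,k)<k$ for every $w$, and $a_w$ is nondecreasing before round $k$, so we may compare the two minima term by term. For (b), note that $\lambda_u(v,k+\sigma+D)-\sigma\ge k$. For (c), $\max_va_v$ at most doubles in one round, and $\max_va_v(k-D)\le a(k)$ by (a). The proofs of (a) and (b) apply equally to $\hat a$.
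\end{proof}

For a fixed graph, define
\[
\Delta=\max\Big\{\frac1p\sum_{j=1}^pd(u_{j-1},u_j):\ p\ge1,\ u_0,\dots,u_p\in\V,\ u_p=u_0\Big\},
\]
and let $\rho(\Delta,\sigma)$ be the unique root $\rho>1$ of
\begin{equation}\label{eq.rho}
\rho^{\Delta}=1+\nu\rho^{-\sigma}.
\end{equation}

\begin{lemma}\label{lem.fixed}
On a fixed strongly connected graph, $a^\sigma(k)/\rho(\Delta,\sigma)^k$ is bounded above and below by positive constants.
\end{lemma}
\begin{proof}
We use the potentials of max-plus spectral theory \cite{baccelli}. Let $\pi_v$ be the maximum of $\sum_j(d(u_{j-1},u_j)-\Delta)$ over all finite sequences of agents ending at $v$. It is finite because closed sequences have nonpositive sum, and it satisfies
\begin{equation}\label{eq.pot}
d(u,v)-\Delta\le\pi_v-\pi_u .
\end{equation}
Summing \eqref{eq.pot} along a cycle that attains $\Delta$ shows that equality holds on each step of that cycle. Put $Z_v(k)=\rho^{k-\pi_v}$ and $t=k-d(u,v)$. By \eqref{eq.rho},
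\[
Z_u(t)+\nu Z_u(t-\sigma)=\rho^{\,t-\pi_u+\Delta}\ge Z_v(k),
\]
with equality on the steps of the cycle. Choose $c,C>0$ with $cZ_v(k)\le a^\sigma_v(k)\le CZ_v(k)$ for all $v$ and $0\le k<\sigma+D$. By induction, the left inequality persists for all $v$, and the right one persists for $v$ on the cycle.
\end{proof}

\subsection{Convergence of the algorithm}
When \eqref{eq.H} holds and $l>0$ is given, put
\begin{equation}\label{eq.rstar}
\delta_*=\min\Big\{1,\Big(\frac{l}{128N^2nM}\Big)^{1/\nu}\Big\},\qquad
r_*=\min\Big\{\frac{l^2}4,\frac{l\delta_*}{l+2}\Big\}.
\end{equation}
Otherwise put $r_*=0$.

\begin{theorem}\label{thm.upper}
Suppose that Assumptions \ref{as.graph}--\ref{as.mono} hold. Run Algorithm 1 with any $m\ge1$, $\nu\in(0,1]$, $\alpha_0>0$ and any initial states.
\begin{enumerate}
\item[(i)] The convergence is superlinear: $\|x(k)-x^*\|^{1/k}\to0$.
\item[(ii)] If \eqref{eq.H} holds, there are $c,C>0$ such that $\|x(k)-x^*\|\le C\exp(-c\,a^s(k))$ for all $k$. On a fixed graph, $a^s(k)$ may be replaced by $\rho(\Delta,s)^k$.
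\item[(iii)] Suppose that $\Q$ is $l$-strongly monotone and that $L\ge1/\alpha_0$ is a Lipschitz constant of $\Q$ and of all $q_u$. For $\epsilon>0$, put $\kappa=L/l$, $r_1=\|\Q(y^0)\|$ and $r_\epsilon=\min\{l\epsilon/2,\epsilon^2/16\}$. Then $\max_u|x_u(k)-x^*_u|\le\epsilon$ for all $k\ge K_1+2K_2$, where
\begin{align*}
K_1&=2D+4D\log_2(4\alpha_0L)+32\kappa D\ln^+\frac{\kappa r_1}{\max\{r_\epsilon,r_*\}},\\
K_2&=16T+2T\log_{1+\nu}\ln\Big(3+\frac{6NnL\sqrt{r_1}}{r_\epsilon}\Big).
\end{align*}
\end{enumerate}
\end{theorem}

Part (iii) shows that the asymptotic speed does not come at the price of a slow start. The leading term is $O(\kappa D\ln(1/\epsilon))$, and under \eqref{eq.H} this term stops growing once $r_\epsilon<r_*$.

\begin{proof}
We use Lemmas \ref{lem.eb}--\ref{lem.eg} of the appendix. Let stage $j$ start in round $k_j$, and let $\bar y_j,\hat y_j,r_j,h_j$ be its data. The sequence $r_j$ is nonincreasing. Throughout stage $j$, every estimate satisfies
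\begin{equation}\label{eq.near}
\|y_v-\bar y_j\|\le2\min\{h_j,\sqrt{r_j}\},
\end{equation}
by \eqref{eq.test} and the condition in step 3.

\emph{Proof of (i) and (ii).} If some $r_j$ is zero there is nothing to prove. Suppose next that a run starts in round $k_0$ and never ends. The recursion \eqref{eq.rec} is monotone and homogeneous, so $a^s_u(k_0+t)\le C_0\hat a_u(t)$ for all $u$ and $t\ge0$, where $C_0=\max_ua^s_u(k_0+T)$. Lemmas \ref{lem.long}(a), \ref{lem.a}(c) and \ref{lem.eb} now give the bound in (ii), whether or not \eqref{eq.H} holds. This bound implies (i) by Lemma \ref{lem.a}(b). The form for fixed graphs follows from Lemma \ref{lem.fixed}.

In the remaining case there are infinitely many stages, and $r_j\to0$ by Lemma \ref{lem.eg}. Under \eqref{eq.H} this contradicts Lemma \ref{lem.local}(b), so (ii) is proved.

To finish (i), note that Lemma \ref{lem.local}(a) gives, for large $j$,
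\[
h_j\le2r_j/l,\qquad r_{j+1}\le\|\Q(\hat y_j)\|=o(r_j),
\]
where $l$ is the constant of Lemma \ref{lem.eb}. For large $j$ the balls in Lemma \ref{lem.long} lie within distance $1$ of $y^*$, so one constant $L$ serves for all of them. Fix $\eta\in(0,1)$. With $\beta$ as in that lemma, choose $\tau_0\ge16T$ such that $2L\beta(\tau)/l\le\eta^\tau$ for all $\tau\ge\tau_0$. Then, for large $j$,
\[
r_{j+1}\le\eta^{\,k_{j+1}-k_j}\,r_j .
\]
Indeed, this follows from Lemma \ref{lem.long}(b) if the stage lasts at least $\tau_0$ rounds, and from $r_{j+1}=o(r_j)$ otherwise. Hence $r_j=O(\eta^{k_j})$. In round $k_j+\tau$ of stage $j$, each estimate is within $5r_j/l$ of $y^*$ by \eqref{eq.near}. If $\tau\ge\tau_0$, it is within $\eta^\tau r_j/l$ by Lemma \ref{lem.long}(b). So the error is $O(\eta^k)$, and $\eta$ was arbitrary.

\emph{Proof of (iii).} At least half of each completed stage is spent in step 4. So at least $(k_j-2D)/(4D)$ extragradient steps precede stage $j$, and Lemma \ref{lem.eg} gives
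\begin{equation}\label{eq.K1}
k_j\ge K_1\ \Longrightarrow\ r_j\le\max\{r_\epsilon,r_*\}.
\end{equation}
By Lemma \ref{lem.long}(b) and $h\le\sqrt{r_1}$, once a stage has lasted $K_2$ rounds its estimates satisfy $\|\Q(y_v)\|\le r_\epsilon$. If such a stage ends, the next value of $r$ is at most $r_\epsilon$.

Let round $k\ge K_1+2K_2$ belong to stage $j$. If $r_j\le r_\epsilon$, the error of each estimate is at most $r_j/l+2\sqrt{r_j}\le\epsilon$. If $k-k_j\ge K_2$, it is at most $r_\epsilon/l\le\epsilon$. Suppose that neither holds. Then $k_j>K_1+K_2$, so $j\ge2$, and stage $j-1$ lasted fewer than $K_2$ rounds. Hence $k_{j-1}>K_1$. Since $r_{j-1}\ge r_j>r_\epsilon$, \eqref{eq.K1} gives $r_{j-1}\le r_*$. By Lemma \ref{lem.local}(b), stage $j-1$ never ends, which is a contradiction.
\end{proof}

Algorithm 1 shows the values of $q_u$ to other coalitions. On the networks considered in \cite{zhou} this can be avoided, and the messages shortened, at some cost in order.

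\begin{corollary}\label{cor.reduced}
Let the graph be fixed and strongly connected, and let each coalition subgraph be strongly connected with diameter $D_i$. Put $\bar D=D+\max_iD_i$. There is a version of Algorithm 1 that satisfies Theorem \ref{thm.upper} with $\bar D$ in place of $D$ and $\Delta$, and has the following properties after initialization. Each link carries at most $m(N+1)$ numbers per round, only values of the sum $\Q_i$ leave coalition $i$, and the consistency constraint holds exactly in every round.
\end{corollary}
\begin{proof}
Replace $D$ by $\bar D$ and $\lambda_u(v,k)$ by $k-\bar D$. All agents then have the same radii, centers and nodes. The sum in \eqref{eq.center} is the interpolant of $\Q_i$, so only values of $\Q_i$ are needed. Add them up along a shortest-path tree of coalition $i$ directed toward agent $i1$: an agent at depth $p$ sends the sum of its subtree for round $t$ in round $t+D_i-p$. The root then floods the total, which every agent can use by round $t+\bar D$. A link carries at most $m$ partial sums and $mN$ totals per round. The exponents are independent of the agent and nondecreasing, and Lemma \ref{lem.fixed} applies with $d\equiv\bar D$. The proof of Theorem \ref{thm.upper} is otherwise unchanged.
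\end{proof}

\subsection{Lower bounds}
In this subsection an \emph{algorithm} is any deterministic procedure in the model of Section \ref{sec.problem}. Its memory and messages are unlimited, and it may know the whole sequence $\G(k)$ in advance.

Call a network \emph{$N_0$-fold} if $\V$ can be partitioned into \emph{sites}, each containing members of at least $N_0$ coalitions, such that two conditions hold in every round. Agents of the same site are linked in both directions. From one site to another, either all links or none are present. In such a network, $\lambda_u(v,k)$ depends on $u$ and $v$ only through their sites. Every network is $1$-fold, with single agents as sites.

\begin{theorem}\label{thm.lower}
Let an $N_0$-fold network satisfy Assumption \ref{as.graph}, and put $\sigma=\lfloor N_0/m\rfloor$. There is a constant $C$ with the following property. For every algorithm there is a standard game with $\nu$-H\"older Hessians on which
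\[
\|x(k)-x^*\|\ge\exp(-C\,a^\sigma(k))\qquad\text{for all }k\ge0 .
\]
If $\sigma=0$, this remains true when each evaluation returns the value, gradient and Hessian of the local cost.
\end{theorem}

The proof is a resisting-oracle argument in the tradition of \cite{nemirovski}. Each cost receives a sequence of small perturbations that vanish at the points its owner has examined so far. The agents act concurrently, so we choose the sizes of the perturbations at random and show that some choice defeats all agents at once.

\begin{proof}
\emph{Step 1: levels.} Let $j_0$ be a large integer, chosen independently of the algorithm. Put $j(u,t)=j_0$ for $t<0$, and define recursively
\begin{align*}
j^+(u,t)&=\Big\lceil\sqrt{j(u,t)^2+\nu j(u,t-\sigma)^2}\,\Big\rceil+1+(t+1)D,&&t\ge-1,\\
j(v,k)&=\min_u\big\{j^+(u,\lambda_u)+k-\lambda_u\big\},\quad\lambda_u=\lambda_u(v,k),&&k\ge0 .
\end{align*}
These numbers depend on the agent only through its site. Induction on rounds, as in Lemma \ref{lem.a}(a), gives $j(v,k)>j_0$ for $k\ge0$, and
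\begin{equation}\label{eq.L1}
j^+(u,t+1)\ge j^+(u,t)+D,\qquad(w,t)\prec(v,k)\ \Longrightarrow\ j(w,t)<j(v,k).
\end{equation}
For the implication, note that $j^+(u,t)-t$ is nondecreasing in $t$.

A \emph{term} is a pair $(u,j)$ with an integer \emph{level} $j>j^+(u,-1)$. Its \emph{base} is the unique $t\ge-1$ with $j^+(u,t)<j\le j^+(u,t+1)$. For such a term write $j_1=j(u,t)$ and $j_2=j(u,t-\sigma)$. Then
\begin{equation}\label{eq.L2}
j_2\le j_1<j,\qquad j_1^2+\nu j_2^2\le(j-2)^2\le j^2-2j .
\end{equation}
Since $1\le k-\lambda_u\le D$, \eqref{eq.L1} yields two facts about each event $(v,k)$.
\begin{enumerate}
\item[(F1)] Every term $(u,j)$ with $j\le j(v,k)$ has base at most $\lambda_u(v,k)$.
\item[(F2)] Let $U(v,k)$ be the site of a minimizer in the definition of $j(v,k)$. For $u\in U(v,k)$, the term $(u,j(v,k))$ has base exactly $\lambda_u(v,k)$.
\end{enumerate}
Finally, let $C_k$ be the maximum of $j(v,t)/\sqrt{a^\sigma_v(t)}$ over all $v$ and $t\le k$. Inserting a minimizer of \eqref{eq.rec} into the definition of $j(v,k)$ gives $C_k\le C_{k-1}+(k+3)D/\sqrt{a^\sigma(k)}$. The increments are summable by Lemma \ref{lem.a}(b), so
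\begin{equation}\label{eq.L3}
j(v,k)^2\le C'a^\sigma_v(k)\qquad\text{for a constant }C'.
\end{equation}

\emph{Step 2: the game.} Put $R_j=2^{-j^2}$ and $A_j=4N2^jR_j$. Fix a smooth $\phi:\R^N\to[0,1]$ that equals $1$ for $\|y\|\le1/4$ and $0$ for $\|y\|\ge1/2$. Let the parameters $\theta_{u,j}$ be independent, with $\theta_{u,j}$ uniform on $\{2^{-j},2\cdot2^{-j},\dots,1\}$. For a term $(u,j)$ with base $t$, set
\[
\psi_{u,j}(y)=A_j\,\chi_{u,t}(y)\,\phi\Big(\frac{y-p_{j_1}}{R_{j_2}}\Big).
\]
Here $\chi_{u,t}$ is an affine function, chosen in Step 3, with $\chi_{u,t}(p_{j_1})=1$ and $\|\nabla\chi_{u,t}\|\le1/R_{j_1}$. The point $p_j$ is the fixed point of
\[
\Phi_j=\sum_u\sum_{j'\le j}\theta_{u,j'}\,\psi_{u,j'}\,e_{i(u)} ,
\]
so $p_j=0$ when the sum is empty. Let $\Psi_{u,j}$ be the integral of $\psi_{u,j}$ in the coordinate $y_{i(u)}$, starting from $-\infty$. With $Px=(x_{11},\dots,x_{N1})$, define
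\begin{equation}\label{eq.hard}
f_u(x)=\frac{\|x\|^2}{2n_{i(u)}^2}-\sum_j\theta_{u,j}\Psi_{u,j}(Px).
\end{equation}

By \eqref{eq.L2}, $A_j\le4N2^{-j}R_{j_1}R_{j_2}^\nu$. On the support of $\psi_{u,j}$ we have $|\chi_{u,t}|\le2R_{j_2}/R_{j_1}$. Hence the derivatives of order $p\le3$ of $\psi_{u,j}$ are $O(2^{-j}R_{j_2}^{1+\nu-p})$. The integral is taken over a length of at most $R_{j_2}$, so those of $\Psi_{u,j}$ are $O(2^{-j}R_{j_2}^{2+\nu-p})$. The constants depend only on $N$ and $\phi$. Interpolating between $p=2$ and $p=3$ shows that $\Psi_{u,j}$ has $C^{2,\nu}$ norm $O(2^{-j})$.

For large $j_0$, therefore, each $f_u$ is convex with a bounded, $\nu$-H\"older Hessian. Each $\Phi_j$, including $\Phi_\infty$, has Lipschitz constant at most $1/(4N)$, so the fixed points exist. The pseudo-gradient is $\Q(y)=y-\Phi_\infty(y)$. Thus the game is standard, and $y^*=p_\infty=\lim_jp_j$.

We claim that $\|p_j-p_{j-1}\|\le2nA_j$. Since $A_{j+1}=4N2^{-j}R_j$, for large $j_0$ we have $2n\sum_{j'>j}A_{j'}\le R_j/4$ whenever $j\ge j_0$. If the claim holds below level $j$, then $\|p_{j-1}-p_{j_1}\|\le R_{j_1}/4$ for each term of level $j$. Within that distance of $p_{j_1}$, the function $\psi_{u,j}$ takes values in $[\frac34A_j,\frac54A_j]$. By contraction, $\|p_j-p_{j-1}\|\le\frac43\cdot\frac54nA_j$, which proves the claim. Consequently
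\begin{equation}\label{eq.move}
\|p_{j'}-p_j\|\le R_j/4\quad(j_0\le j\le j'\le\infty),\qquad\psi_{u,j}(p_j)\ge\tfrac34A_j .
\end{equation}

\emph{Step 3: a simulated execution.} Run the algorithm, answering agent $v$ in round $k$ from the cost \eqref{eq.hard} truncated to the terms with base less than $k$. Call the images under $P$ of its evaluation points its \emph{marks}. It has at most $\sigma m\le N_0$ marks in rounds $k-\sigma+1,\dots,k$. By a fixed rule, choose a hyperplane $\Pi_{v,k}$ that contains these marks and whose normal is supported on the coordinates $\{i(u):u\in U(v,k)\}$. This is possible because there are at least $N_0$ such coordinates.

If $p_{j(v,k)}$ is at distance at least $R_{j(v,k)}$ from $\Pi_{v,k}$, let $\chi_{v,k}$ be the affine function that vanishes on $\Pi_{v,k}$ and equals $1$ at $p_{j(v,k)}$. Otherwise, and also for $k=-1$, let $\chi_{v,k}\equiv1$. By (F1), $p_{j(v,k)}$ involves only terms with base less than $k$. So all objects are defined by recursion on rounds, and each depends on finitely many parameters.

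\emph{Step 4: hidden parameters.} Fix an event $(v,k)$, and put $j=j(v,k)$, $U=U(v,k)$ and $\Theta=\{\theta_{u,j}:u\in U\}$. We show by induction on $t$ that, at each event $(w,t)\prec(v,k)$, the following do not depend on $\Theta$: the state, the evaluation points, the answers, the point $p_{j(w,t)}$, and the functions $\psi_{w,\cdot}$ with base $t$.

Functions with base $-1$ are fixed. The state and the evaluation points depend only on answers at events preceding $(w,t)$. The answers use terms with base less than $t\le\lambda_w(v,k)$, and by (F2) their parameters are not in $\Theta$. The point $p_{j(w,t)}$ uses levels less than $j$ by \eqref{eq.L1}, and by (F1) the bases of these terms are $-1$ or precede $(w,t)$. The functions with base $t$ are determined by this point and the marks of $w$ up to round $t$. This completes the induction.

It follows that the evaluation points at $(v,k)$ do not depend on $\Theta$. By (F1), neither does any function $\psi$ of level at most $j$.

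Now let $\Pi$ be a hyperplane that does not depend on $\Theta$ and whose unit normal $\xi$ is supported on $\{i(u):u\in U\}$. Condition on the parameters outside $\Theta$, pick $u\in U$ with $|\xi_{i(u)}|\ge1/N$, and condition on all remaining parameters except $\theta_{u,j}$. Let two distinct values $\theta,\theta'$ of this parameter give $p_j=p$ and $p_j=p'$. With $\Phi_j$ taken at the value $\theta$,
\[
p-p'=\Phi_j(p)-\Phi_j(p')+\zeta e_{i(u)},\qquad\zeta=(\theta-\theta')\psi_{u,j}(p').
\]
Hence $\|p-p'\|\le\frac43|\zeta|$, and by \eqref{eq.move}
\[
|\xi^{\rm T}(p-p')|\ge\Big(\frac1N-\frac1{3N}\Big)|\zeta|\ge\frac2{3N}\cdot2^{-j}\cdot\frac34A_j=2R_j .
\]
So at most one value of $\theta_{u,j}$ puts $p_j$ at distance less than $R_j$ from $\Pi$. The probability of this is at most $2^{-j}$.

\emph{Step 5: a bad game.} For each event $(v,k)$, fix $u\in U(v,k)$ and apply Step 4 to the following hyperplanes:
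\begin{itemize}
\item $\Pi_{v,k}$;
\item the $m$ hyperplanes with normal $e_{i(u)}$ through the marks of $(v,k)$;
\item if $k\ge D$, the hyperplane $y_{i(u)}=x_u(k-D)$, which is admissible because $(u,k-D)\prec(v,k)$.
\end{itemize}
Since $j(v,k)$ increases strictly with $k$, the probabilities sum to at most $n(m+2)2^{-j_0}<1$. Fix an outcome in which, for every event, $p_{j(v,k)}$ is at distance at least $R_{j(v,k)}$ from all these hyperplanes.

Consider a term $(v,j)$ with base $t\ge k$, and a mark of $(v,k)$. If $k>t-\sigma$, then $\chi_{v,t}$ vanishes at the mark. If $k\le t-\sigma$, then by \eqref{eq.move} the mark is at distance at least $\frac34R_{j(v,k)}\ge\frac34R_{j_2}$ from $p_{j_1}$, and so lies outside the support of $\psi_{v,j}$. In both cases $\psi_{v,j}$ vanishes at the mark. The term enters $\partial f_v/\partial\mathbf x_{i(v)}$ only through $\psi_{v,j}$. So the truncation changes no answer, and the simulated execution is the true execution on the game \eqref{eq.hard}.

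For every $v$ and $k\ge0$, the last hyperplane of the event $(v,k+D)$ and \eqref{eq.move} give $\|x(k)-x^*\|\ge\frac34R_{j(v,k+D)}$. Choose $v$ to minimize $a^\sigma_v(k+D)$. The stated bound then follows from \eqref{eq.L3} and Lemma \ref{lem.a}(c).

If $\sigma=0$, use instead
\[
\Psi_{u,j}(y)=A_j\,(y-p_{j_1})_{i(u)}\,\phi\big((y-p_{j_1})/R_{j_1}\big),\qquad\psi_{u,j}=\partial\Psi_{u,j}/\partial y_{i(u)} .
\]
The derivative bounds of Step 2 still hold, and $\psi_{u,j}=A_j$ within distance $R_{j_1}/4$ of $p_{j_1}$, so Steps 2--5 go through. Now each omitted $\Psi_{v,j}$ vanishes in a neighborhood of the marks, and the truncation changes no value, gradient or Hessian.
\end{proof}

The next result shows that Theorem \ref{thm.upper}(i) is the most that can be said under the assumptions of \cite{zhou} alone.

\begin{theorem}\label{thm.norate}
Let $\epsilon_k>0$ satisfy $\epsilon_k^{1/k}\to0$. For every network and every algorithm there is a standard game on which $\|x(k)-x^*\|\ge\epsilon_k$ for all large $k$.
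\end{theorem}
\begin{proof}
Let $\phi$ be the cutoff above in dimension one. Choose $\bar\eta\in(0,1/4]$ with $\bar\eta\|\phi'\|_\infty\le1/(2n^2)$, and put
\[
\eta_k=\min\Big\{\bar\eta,\ (m+2)\sup_{j\ge k}(2\epsilon_j)^{1/(j+1)}\Big\}.
\]
This sequence decreases to zero. Give each agent the cost $\|x\|^2/(2n_{i(u)}^2)$, and subtract $\int_0^{x_{11}}\Phi$ from the cost of agent $11$, where
\[
\Phi(y)=\sum_{k\ge0}(p_{k+1}-p_k)\,\phi\Big(\frac{y-p_k}{R_k}\Big),\qquad p_0=0,\quad R_0=1,\quad R_{k+1}=\frac{\eta_kR_k}{m+2}.
\]
In round $k$, the state of agent $11$ and the $x_{11}$-coordinates of its evaluation points are $m+1$ numbers determined by earlier answers. Split $(p_k-\eta_kR_k,p_k+\eta_kR_k)$ into $m+2$ equal open intervals. Let $p_{k+1}$ be the midpoint of one that contains none of these numbers. Answer using the summands up to index $k$. All later summands are supported in the chosen interval, so the answers agree with the final game.

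The derivative of summand $k$ is bounded by $\eta_k\|\phi'\|_\infty$, and it is nonzero only where $R_k/4<|y-p_k|<R_k/2$. These sets are disjoint, so the differentiated series converges uniformly. Thus $\Phi\in C^1$ and $|\Phi'|\le1/(2n^2)$, and the game is standard. The limit $p$ of the $p_k$ satisfies $|p-p_k|\le R_k/4$ for all $k$. Hence $\Phi(p)=p$ and $y_1^*=p$. For large $k$,
\[
|x_{11}(k)-p|\ge\tfrac34R_{k+1}\ge\tfrac34\Big(\frac{\eta_k}{m+2}\Big)^{k+1}\ge\epsilon_k .\qedhere
\]
\end{proof}

\section{Discussions}\label{sec.discussion}
\subsection{Comparison of the upper and lower bounds}
Let $K(\epsilon)=\min\{k:a^s(k)\ge\ln(1/\epsilon)\}$. By Lemma \ref{lem.a}(b), multiplying $a^s$ by a constant changes $K(\epsilon)$ by a bounded amount. Theorems \ref{thm.upper} and \ref{thm.lower} therefore give the following statement, in which $O(1)$ is independent of $\epsilon$ but may depend on the game and the network.

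\begin{corollary}\label{cor.opt}
Let the network satisfy Assumption \ref{as.graph}. Suppose that $m>N$, or $N=1$, or the network is $N$-fold. On every standard game with $\nu$-H\"older Hessians, Algorithm 1 reaches accuracy $\epsilon$ within $K(\epsilon)+O(1)$ rounds. Every deterministic algorithm needs $K(\epsilon)-O(1)$ rounds on some such game. On a fixed graph,
\[
K(\epsilon)=\frac{\ln\ln(1/\epsilon)}{\ln\rho(\Delta,\lfloor N/m\rfloor)}+O(1).
\]
\end{corollary}

Given any network, replace each node by a site containing one member of each coalition. The result is $N$-fold and has the same exponents $a^\sigma$. If the original graph is fixed and strongly connected, the new one has the same $\Delta$ and satisfies the graph assumption of \cite{zhou}. So for no $m$ can the order in Theorem \ref{thm.upper}(ii) be improved as a function of $N$ and $\Delta$.

When $2\le N$ and $m\le N$, the bounds need not meet on an individual network. An algorithm on any graph is also an algorithm on the complete graph, which is $N$-fold with $\Delta=1$. The best order $\rho^*$ on a fixed graph thus satisfies
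\[
\rho(\Delta,s)\le\rho^*\le\min\big\{\rho(\Delta,\lfloor1/m\rfloor),\ \rho(1,s)\big\}.
\]
Since $(1+\nu)^{1/(\Delta+\sigma)}\le\rho(\Delta,\sigma)\le(1+\nu)^{1/\Delta}$, the value $\ln\rho(\Delta,s)$ is always within a factor $1+s/\Delta$ of $\ln\rho^*$. We do not determine $\rho^*$ exactly in these remaining cases.

\subsection{Connection with Newton and secant methods}
Take $\nu=1$. For $\Delta=m=1$, equation \eqref{eq.rho} gives the classical secant order \cite{tornheim,jankowska}. The point of \eqref{eq.rec} and \eqref{eq.rho} is the dependence on the network.

Flooding followed by a Newton step, as in \cite{dan}, has order $2^{1/D}$ per round even with unlimited messages. With $m=N+1$, Algorithm 1 has order $2^{1/\Delta}$ without evaluating Hessians, and Theorem \ref{thm.lower} shows that Hessians would not help. One always has $(D+1)/2\le\Delta\le D$, with $\Delta=D$ on undirected graphs. The lower end is attained by the graph on $\{1,\dots,n\}$ with links $i\to i+1$ and $i\to j$ for all $j<i$. There $D=n-1$, and $\Delta=n/2$ because an ascending stretch of a cycle, together with the step that follows it, has total length at most $n$. On this graph Algorithm 1 needs asymptotically about half as many rounds as flooding followed by Newton steps.

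The speed has costs that the algorithm of \cite{zhou} does not incur. Each agent stores the records of about $T$ rounds and solves linear systems of order $N+1$ for the events it reconstructs. The analysis also assumes exact evaluations and exact arithmetic.

\section{Numerical example}\label{sec.example}
We evaluate the bounds on the ten-agent graph used for the simulations in \cite{zhou}, where $N=3$. The figures below come from the formulas, not from simulation.

Breadth-first search gives $D=6$, attained only by the pairs $(12,24)$, $(12,31)$, $(12,33)$ and $(31,22)$. Since $d(31,12)=5$, we have $\Delta\ge11/2$. All distances from agent $22$ are at most $3$. So \eqref{eq.pot} holds with $11/2$ in place of $\Delta$ for $\pi_{22}=1$, $\pi_{24}=\pi_{31}=\pi_{33}=1/2$, and $\pi=0$ elsewhere. Summing along cycles gives $\Delta=11/2$.

For Lipschitz Hessians and $m=1$, Algorithm 1 has order $\rho(11/2,3)\approx1.106$. Its guaranteed number of correct digits doubles every $6.9$ rounds. No algorithm can guarantee an order above $\rho(11/2,1)\approx1.123$, or a doubling every $6.0$ rounds. A linear rate, by contrast, adds only a fixed number of digits per round. With $m=4$ the doubling time is $5.5$ rounds, which is optimal.

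The costs simulated in \cite{zhou} are quadratic. For such costs $B=J$ and $\hat y=y^*$ in the first stage, so Algorithm 1 finds the exact NE within $8T$ rounds.

\section{Conclusion}\label{sec.conclusion}
The NE of a consistency-constrained multi-coalition game can be found at a superlinear rate over switching directed networks, under assumptions weaker than those previously used for a linear rate. With H\"older Hessians, the recursion \eqref{eq.rec} gives the number of rounds needed, and this number is optimal up to an additive constant in the cases of Corollary \ref{cor.opt}. The exact order on an arbitrary network when $2\le N$ and $m\le N$ remains open. So do lower bounds for randomized algorithms and the treatment of constrained decisions.

\appendix
Assumptions \ref{as.graph}--\ref{as.mono} hold throughout.

\begin{lemma}\label{lem.eb}
There are $l,r_0>0$ such that $\|J^{-1}\|\le1/l$, and $l\|y-y^*\|\le\|\Q(y)\|$ whenever $\|\Q(y)\|\le r_0$. If $\Q$ is strongly monotone, one may take $l$ to be its modulus and $r_0=\infty$.
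\end{lemma}
\begin{proof}
By the inverse function theorem, $\Q$ maps an open neighborhood $W$ of $y^*$ bijectively onto a ball about $0$, with a Lipschitz inverse. Since $\Q$ is continuous and monotone, $\Q(y)=b$ holds if and only if $(\Q(y')-b)^{\rm T}(y'-y)\ge0$ for all $y'$. So each level set of $\Q$ is convex. A convex set that meets the open set $W$ in exactly one point consists of that point. Hence the ball has no preimages outside $W$, which gives the error bound. Letting $y\to y^*$ gives the bound on $J^{-1}$. The last statement follows from the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem.interp}
Let $z_j=c+\varrho_j(b_j+\delta_j)$ with $\varrho_j>0$ and $\|\delta_j\|\le1/(2N)$, for $j=0,\dots,N$. If an affine function $E$ satisfies $|E(z_j)|\le\eta\varrho_j$ for all $j$, then
\[
\|\nabla E\|\le2N\eta,\qquad|E(c)|\le4N\eta\min_j\varrho_j .
\]
In particular, affine interpolation at these points is uniquely solvable.
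\end{lemma}
\begin{proof}
We may assume $E(c)\ge0$. The simplex contains the ball of radius $1/N$ about the origin, so $b_j^{\rm T}\nabla E\ge\|\nabla E\|/N$ for some $j$. For this $j$, $\eta\varrho_j\ge E(z_j)\ge\varrho_j\|\nabla E\|/(2N)$, which is the first bound. For every $j$, $|E(c)|\le\eta\varrho_j+\frac32\varrho_j\|\nabla E\|\le4N\eta\varrho_j$. Taking $\eta=0$ gives the last statement.
\end{proof}

\begin{lemma}\label{lem.long}
Consider a stage $j$ with $r_j>0$, and put $k_{j+1}=\infty$ if it never ends. Let $L$ be a Lipschitz constant of all $q_u$ on the ball of radius $2h$ about $\hat y$.
\begin{enumerate}
\item[(a)] A center $c$ accepted in round $t$ of the run satisfies $\|\Q(c)\|\le6NnLh\exp(-\min_u\hat a_u(t-D))$.
\item[(b)] If $16T\le\tau\le k_{j+1}-k_j$, then the stage contains a run, and for all $v$,
\[
\|\Q(y_v(k_j+\tau))\|\le Lh\,\beta(\tau),\qquad\beta(\tau)=6Nn\exp\big(-(1+\nu)^{\tau/(2T)-8}\big).
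\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) All centers lie within $h$ of $\hat y$, and all nodes within $2h$. By \eqref{eq.test}, Lemma \ref{lem.interp} applies at $c$ to the nodes of $\ell_{u,\lambda_u}$, the numbers $\varrho_j$ being their radii. The affine function $E=\ell_{u,\lambda_u}-q_u(c)$ has absolute value at most $\frac32L\varrho_j$ at these nodes. Hence
\[
|\ell_{u,\lambda_u}(c)-q_u(c)|\le6NLh_u(\lambda_u)\le6NLh_u(t-D).
\]
Sum over $u$ and use \eqref{eq.center}.

(b) A stage without a run lasts at most $6T$ rounds. In a stage with a run, steps 2 and 3 take $t_f+T+3D$ rounds, so the stage lasts at most $2t_f+10T$ rounds. Thus there is a run, and $t_f\ge\tau/2-5T$.

If $\tau<k_{j+1}-k_j$, the estimate of $v$ is $c_v(t)$ with $t=\min\{\tau-T-D,\,t_f+D-1\}$. All centers of rounds $T,\dots,t_f-1$ are accepted, and later centers are accepted or repeated. So $c_v(t)$ was accepted in a round no earlier than $\min\{t,t_f-1\}\ge\tau/2-6T$. Now apply (a) and the bound $\hat a_u(t'-D)\ge(1+\nu)^{t'/T-2}$ from Lemma \ref{lem.a}(b).

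If $\tau=k_{j+1}-k_j$, the estimate is $\bar y_{j+1}$. Its residual is at most that of $c_{11}(t_f-1)$, to which the same bound applies.
\end{proof}

\begin{lemma}\label{lem.local}
Let $l,r_0$ be as in Lemma \ref{lem.eb}, and consider a stage with $0<r\le r_0$. Put
\[
\omega(\delta)=\max_u\max_{\|y-y^*\|\le\delta}\|\nabla q_u(y)-\nabla q_u(y^*)\|,\qquad\vartheta=\frac{4n\sqrt N}{l}\,\omega(r+r/l).
\]
\begin{enumerate}
\item[(a)] If $\vartheta\le1/2$, then $0<h\le2r/l$ and $\|\hat y-y^*\|\le2\vartheta h$. Note that $\vartheta\to0$ as $r\to0$.
\item[(b)] If \eqref{eq.H} holds and $r\le r_*$, then the stage contains a run that never ends.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Put $\bar e=\|\bar y-y^*\|$, so $0<\bar e\le r/l$, and write $\omega=\omega(r+r/l)$. Within distance $r+r/l$ of $y^*$, the Jacobian of $\Q$ differs from $J$ by at most $n\omega$. Hence $\|B-J\|\le\sqrt Nn\omega\le l/8$, so $\|B^{-1}\|\le2/l$. Also $\|\Q(\bar y)-J(\bar y-y^*)\|\le n\omega\bar e$. Therefore
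\[
\|\hat y-y^*\|=\big\|B^{-1}\big(B(\bar y-y^*)-\Q(\bar y)\big)\big\|\le\frac2l(\sqrt N+1)n\omega\bar e\le\vartheta\bar e .
\]
It follows that $\bar e/2\le h\le3\bar e/2$, which gives (a).

(b) By \eqref{eq.rstar}, $r+r/l\le\delta_*$, so $\vartheta\le1/(32N)$. Part (a) gives $\|\hat y-y^*\|\le h/(16N)$ and $0<h\le2r/l\le\min\{\sqrt r,\delta_*\}$. So a run is started, and $Mh^\nu\le l/(128N^2n)$. We show by induction on $t$ that no agent rejects and that
\begin{equation}\label{eq.inv}
\|c_v(t)-y^*\|\le\frac{h_v(t)}{4N}\qquad\text{for all }v .
\end{equation}
For $t<T$ this holds because $h_v(t)=h\exp(-1)>h/4$.

Let $t\ge T$ and fix $v$. By the induction hypothesis, Lemma \ref{lem.interp} applies at $y^*$ to the nodes of each $\ell_{u,\lambda_u}$, so these interpolants exist and are unique. A node of radius $\varrho$ lies within $2\varrho\le1$ of $y^*$, and $\varrho\le h_u(\lambda_u-s)$. Let $E_u$ be $\ell_{u,\lambda_u}$ minus the first-order Taylor polynomial of $q_u$ at $y^*$. By \eqref{eq.H}, $|E_u|\le4Mh_u(\lambda_u-s)^\nu\varrho$ at such a node. Lemma \ref{lem.interp} gives
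\[
\|\nabla E_u\|\le8NMh^\nu,\qquad|E_u(y^*)|\le16NM\,h_u(\lambda_u)\,h_u(\lambda_u-s)^\nu\le16NMh^\nu h_v(t),
\]
where the last inequality is the recursion \eqref{eq.rec} for $\hat a$.

Summing over $u$, the matrix of the system \eqref{eq.center} differs from $J$ by at most $l/16$. The left side of the system at $y^*$ has norm at most $lh_v(t)/(8N)$. So the system has a unique solution $c$, and $\|c-y^*\|\le h_v(t)/(4N)$.

For $t'\le\lambda_u$, Lemma \ref{lem.a}(a) gives $h_v(t)\le h_u(t')$. Hence $\|c-c_u(t')\|\le h_u(t')/(2N)$ by the triangle inequality through $y^*$. Likewise $\|c-\hat y\|\le h$. So $c$ is accepted and \eqref{eq.inv} holds in round $t$.
\end{proof}

\begin{lemma}\label{lem.eg}
If infinitely many extragradient steps are performed, then $\Q(z)\to0$. Under the hypotheses of Theorem \ref{thm.upper}(iii), after $p$ steps,
\[
\|\Q(z)\|\le\kappa r_1\exp\Big(-\frac{p-\log_2(4\alpha_0L)}{8\kappa}\Big).
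\]
\end{lemma}
\begin{proof}
For a successful step with result $z^+$, expanding the square gives
\begin{align*}
\|z^+-y^*\|^2&=\|z-y^*\|^2-2\alpha\Q(z')^{\rm T}(z'-y^*)+\alpha^2\|\Q(z')-\Q(z)\|^2-\alpha^2\|\Q(z)\|^2\\
&\le\|z-y^*\|^2-2\alpha\Q(z')^{\rm T}(z'-y^*)-\tfrac34\|z'-z\|^2 .
\end{align*}
By monotonicity $\Q(z')^{\rm T}(z'-y^*)\ge0$. So the points $z$ and $z'$ stay in a ball, on which $\Q$ has some Lipschitz constant $L$. A step can fail only if $\alpha>1/(2L)$, so $\alpha$ is eventually constant. Then $\sum\|z'-z\|^2<\infty$ gives $\Q(z)\to0$.

In the setting of (iii), $\alpha\ge1/(4L)$ throughout, and at most $\log_2(4\alpha_0L)$ steps fail. Each successful step decreases $\|z-y^*\|^2$ by at least
\[
\frac1{2\kappa}\big(\|z'-y^*\|^2+\|z'-z\|^2\big)\ge\frac1{4\kappa}\|z-y^*\|^2 .
\]
Combine this with $\|y^0-y^*\|\le r_1/l$ and $\|\Q(z)\|\le L\|z-y^*\|$.
\end{proof}

\end{document}
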